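# Cooling in Jumps: Solving the Assignment Problem With Real Benefits in Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We give a randomized temperature scaling algorithm for the assignment problem whose time bound does not depend on the benefits. The input has N persons, N objects, and m permitted pairs admitting at least one assignment. The benefits are arbitrary reals, which may be added, subtracted, halved, and compared at unit cost. The algorithm always returns an optimal assignment, in expected time $\min\{mN^{3/4},\,m^{5/6}N\}\,N^{o(1)}$. For a full benefit matrix this is $N^{8/3+o(1)}$. To our knowledge, it is the first polynomial improvement on the cubic bound of the Hungarian method for real benefits. The algorithm skips long ranges of temperature by guessing prices along a random spanning forest and repairing the few wrong guesses through local bidding.*

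**Keywords**—Assignment problem, Temperature scaling, Hungarian method, Auction algorithm, Strongly polynomial algorithms.

## 1. INTRODUCTION

In the assignment problem, $N$ persons are to be paired off with $N$ objects. The permitted pairs are the $m$ edges of a bipartite graph $G$, and pairing person $i$ with object $a$ yields a real benefit $A_{ia}$. An *assignment* is a perfect matching $M$ of $G$. We assume that one exists, and we seek to maximize

$$B[M]=\sum_{ia\in M}A_{ia}. \tag{1}$$

The Hungarian method of Kuhn (1955) can be implemented in time $O(N^3)$ (Dinic & Kronrod, 1969; Tomizawa, 1971; Edmonds & Karp, 1972), and more precisely in time $O(mN+N^2\log N)$ (Fredman & Tarjan, 1987). We know of no earlier improvement by a power of $N$ for real benefits. For integer benefits of size at most $C$, much more is known. Gabow and Tarjan (1989) obtained time $O(m\sqrt N\log(NC))$, and L. Chen et al. (2022) obtained $m^{1+o(1)}\log C$. These bounds grow with the number of digits in the input.

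Kosowsky and Yuille (1994) approached the problem through statistical physics. Their invisible hand algorithm minimizes a convex function of the prices, the P-Energy, at a temperature $T$. They proved that rounding recovers the optimum once $T<\Delta/(2N\log N)$, where $\Delta>0$ is the margin between the two best assignments. In simulations they reached this temperature by repeated halving, and they observed that speed depends strongly on the cooling schedule.

The number of halvings, however, is not bounded by any function of $N$, because $\Delta$ can be arbitrarily small. We show that cooling can be organized so that its cost is below the Hungarian bound whatever the value of $\Delta$.

THEOREM 1. *There is a randomized algorithm that, given a bipartite graph admitting an assignment and arbitrary real benefits, always returns an optimal assignment and optimal prices. Its expected running time is*

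$$\min\{mN^{3/4},\;m^{5/6}N\}\cdot N^{o(1)}. \tag{2}$$

*In particular, it is at most $N^{8/3+o(1)}$. Here reals are only added, subtracted, halved, and compared, each at unit cost. All other operations act on integers of $O(\log N)$ bits.*

The expectation is over the algorithm's own random choices. The optimum need not be unique.

The idea is that most temperatures can be skipped. Prices read off a random spanning forest are accurate down to some low temperature, except at a few vertices. We repair those vertices without knowing which they are, and so jump directly to that temperature. On average, each jump rules out edges on many forest paths, and the total supply of such paths is limited.

Section 2 constructs the algorithm. Section 3 relates it to earlier methods and credits the techniques it borrows. Section 4 bounds the running time. The proofs are collected in the appendices.

## 2. CONSTRUCTION AND ANALYSIS OF THE ALGORITHM

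The first two subsections set out standard tools. The third contains the repair procedure, and the fourth the method for guessing prices. The fifth keeps the graph in the shape that guessing requires, and the last assembles the algorithm.

### 2.1. Prices and Displacements

A *price vector* $P$ attaches a number to every vertex. For a person, this number may be read as a profit. The *slack* of an edge is

$$s_{ia}[P]=P_i+P_a-A_{ia}. \tag{3}$$

We call $P$ *feasible* if no slack is negative. An edge or a matching is *tight* if its slacks vanish. For feasible $P$ and an assignment $M$, the *gap* is

$$g[P,M]=\sum_{e\in M}s_e[P]=\sum_vP_v-B[M]\ge 0. \tag{4}$$

When $P_i=\max_a(A_{ia}-P_a)$, the sum $\sum_vP_v$ is the P-Energy at zero temperature. The gap serves as our temperature. It plays the part of the error term $TN\log N$ of Kosowsky and Yuille (1994, Theorem 5).

A pair $(P,M)$ with gap zero is a *solution*. Its assignment is optimal by eqn (4), and we call its prices optimal too. Solutions exist by linear programming duality.

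The *regret* $\rho_e$ of an edge is the optimal benefit minus the best benefit of an assignment containing $e$. It is infinite if there is no such assignment. By eqn (4), optimal prices $P^*$ satisfy

$$0\le s_e[P^*]\le\rho_e. \tag{5}$$

Throughout, $n$ and $d$ denote the number of vertices and the maximum degree of the graph on which the algorithm starts. That graph has $O(m)$ edges. Every later graph is a subgraph of it and has an assignment of its own vertices. Regrets always refer to the current graph.

Our bidding step is a Hungarian search that may stop early. Let $P$ be feasible, let $M$ be a tight matching, and let $v$ be an unmatched person. Let $S$, the *stop set*, be a set of objects containing all unmatched objects. A *displacement* from $v$ proceeds as follows.

1. For each edge $ia$, form an arc $i\to a$ of length $s_{ia}$. For each object outside $S$, form an arc of length zero to its mate.
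2. Run Dijkstra's algorithm from $v$ until it reaches a nearest object $a^*\in S$, at distance $\theta$.
3. Put $c(w)=\min\{\operatorname{dist}(v,w),\theta\}$. Lower each $P_i$ by $\theta-c(i)$, and raise each $P_a$ by $\theta-c(a)$.
4. If $a^*$ has a mate, unmatch the two. Then exchange matched and unmatched edges along the shortest path to $a^*$.

A displacement from an unmatched object is defined symmetrically.

LEMMA 2. *A displacement leaves $P$ feasible and $M$ tight. It changes prices only at $v$ and at the ends of previously matched edges that avoid $S$. It matches $v$, and the only vertex that can become unmatched is the former mate of $a^*$.*

*Proof.* See Appendix 1. ■

### 2.2. Cooling and Pruning

Let $F\ge m$ bound the expected time, on our graphs, of two tasks. One is to find a matching of maximum cardinality. The other is to find a solution, with integer prices of size $O(n^2)$, when the benefits are integers of size at most $2n$. We may take

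$$F=m^{1+o(1)}. \tag{6}$$

Indeed, exact maximum flows and minimum cost flows with polynomially bounded integer data can be computed in time $m^{1+o(1)}$ (van den Brand et al., 2023). The prices are shortest path distances in the residual graph of the optimal assignment. For integer lengths at least $-W$ and no negative cycle, such distances take expected time $O(m\log^8n\log W)$ (Bernstein, Nanongkai, & Wulff-Nilsen, 2022).

LEMMA 3. *A pair $(P,M)$ with gap $g$ can be replaced by one with gap at most $g/2$ in expected time $O(F+m\log n)$.*

*Proof.* See Appendix 1. ■

A small gap allows edges to be discarded. Given $(P,M)$ with gap $g$, let $G'$ consist of the edges of slack at most $g$. Let $G''$ consist of the edges that lie in some assignment of $G'$. To *prune* is to replace $G$ by $G''$.

LEMMA 4. *Pruning takes time $O(m)$, and it has the following properties.*

1. *$G''$ contains $M$, and every edge of $G''$ has regret at most $ng$ in $G$.*
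2. *Given $(P,M)$, any solution for $G''$ can be converted to a solution for $G$ in time $O(m\log n)$.*

*Proof.* See Appendix 1. ■

### 2.3. Repairing a Few Wrong Prices

Fix an integer $k$ with $1\le k\le n$. Suppose that a price vector $P^0$ is nearly optimal outside an unknown set of $k$ vertices, where it may be arbitrarily wrong. We want to remove the effect of these vertices without making $k$ passes over the graph.

The procedure rests on a simple fact. Suppose that prices are feasible, a matching is tight, and the *unmatched* vertices carry their prices from an optimal vector. Then the whole price vector is optimal. It is therefore enough to move the vacancies onto correctly priced vertices. If bidding pushes the vacancies to new vertices again and again, they can seldom sit on the $k$ wrong ones.

The procedure maintains *working benefits* $\hat A$, prices $P$ that are feasible for $\hat A$, and a matching $M$ that is tight for $\hat A$. It also maintains a growing set $X$ of *marked* vertices, outside of which $P=P^0$. It uses two operations.

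*Rematching to $\ell$.* Find the least $\tau\ge0$ such that the edges of working slack at most $\tau$ contain a matching with at most $\ell$ unmatched persons. Let $M$ be such a matching, and raise $\hat A$ on its edges until they are tight.

*A sweep.* List the unmatched vertices. From each in turn, if it is still unmatched, make a displacement using the working slacks. The stop set consists of the vertices on the opposite side that are unmatched or unmarked. If the displacement ends at an unmarked vertex, mark it and its former mate. Ties are broken by a fixed rule.

Set

$$r=\left\lceil\sqrt{\log_2(4n)}\right\rceil,\qquad q=2^r,\qquad \Gamma=4(n+1)^{r+1}. \tag{7}$$

The *repair procedure* is the following.

1. Put $P=P^0$. Scan the edges of negative slack in increasing order of slack, selecting each one that is disjoint from those already selected. Stop if $k$ have been selected. Let $X$ be the set of their ends.
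2. Raise the prices on $X$ until no edge meeting $X$ has negative slack. Put $\hat A_{ia}=\min\{A_{ia},P_i+P_a\}$ on every edge. Set $\ell=3k$ and rematch to $\ell$.
3. While $\ell\ge1$, carry out the following *round*.
   - Mark the mates of all marked vertices, and mark all unmatched vertices.
   - Choose $t$ uniformly from $\{1,\dots,R\}$, where $R=\lceil 2rqk/\ell\rceil$, and make $t$ sweeps.
   - Replace $\ell$ by $\lfloor\ell/q\rfloor$ and rematch to $\ell$.
4. Add $\max_e|\hat A_e-A_e|$ to the price of every person, and return $(P,M)$.

THEOREM 5. *For every $P^0$, the repair procedure returns prices feasible for $A$ and an assignment, in expected time*

$$\left(F+k^2\min\{k,d\}\right)n^{o(1)}. \tag{8}$$

*Suppose that some optimal price vector $P^*$ satisfies $|P^0_v-P^*_v|\le\eta$ at all but at most $k$ vertices. Then, with probability at least $1/2$, the returned gap is at most $\Gamma\eta$.*

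*Proof.* See Appendix 2. ■

The procedure does not know $\eta$. The factor $\Gamma$ is harmless, because $O(\log^{3/2}n)$ applications of Lemma 3 remove it.

### 2.4. Guessing Prices on a Random Forest

Suppose that every component of the current graph has diameter at most $h$, counted in edges. Put $L=\lceil2\log_2n\rceil$. Give the edges independent integer lengths $\lambda_e\in\{1,\dots,L\}$ with

$$\Pr[\lambda_e\le j]=2^{\,j-L},\qquad j=1,\dots,L. \tag{9}$$

In each component, independently choose a uniform root and grow a shortest path tree for these lengths. We call the result a *random forest*. It does not depend on the benefits.

The *guess* $P^0$ is the price vector that vanishes at the roots and makes every forest edge tight. It can be computed in time $O(m\log n)$.

The *path* of a vertex is its forest path to the root. Let $\sigma\in[0,\infty]$ be least such that at most $k$ vertices have an edge of regret greater than $\sigma$ on their paths. This is the temperature to which the guess lets us jump. It appears only in the analysis.

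LEMMA 6. *If $\sigma$ is finite, some optimal price vector $P^*$ satisfies $|P^0_v-P^*_v|\le n\sigma$ at all but at most $k$ vertices.*

*Proof.* See Appendix 3. ■

To measure progress, let $H'$ arise from $H$ by deleting edges. The *damage* $D(H,H')$ is the expected number of vertices whose path, in a fresh random forest of $H$, uses a deleted edge.

THEOREM 7. *Let $H_1\supseteq H_1'\supseteq H_2\supseteq H_2'\supseteq\cdots$ be any chain of subgraphs in which every component of every $H_t$ has diameter at most $h$. Then*

$$\sum_tD(H_t,H_t')\le 6nhL(1+\log_2n). \tag{10}$$

*Proof.* See Appendix 3. ■

Because eqn (10) holds for every chain, it holds for the one produced by the algorithm, however that chain depends on earlier random choices.

### 2.5. Keeping the Diameter Small

Let $h\ge4\ln n$ be a multiple of four. In each component, run a breadth-first search from one vertex $u$. If every vertex lies within distance $h/2$ of $u$, the component *passes*, and its diameter is at most $h$.

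Otherwise, take a vertex $w$ farther than $h/2$ from $u$. The balls of radius $h/4$ about $u$ and $w$ are disjoint, so one of them holds at most half the component. Let $V_j$ be the ball of radius $j$ about its center. Choose $j<h/4$ to minimize $|V_{j+1}|/|V_j|$.

A *cut* removes the layer $V_{j+1}\setminus V_j$, together with the mates of its vertices in a current assignment. The remaining graph still has an assignment.

LEMMA 8. *In any sequence of cuts and prunings, $O((n/h)\log^2n)$ vertices are removed in all. If a cut removes $z$ vertices, a solution for the graph after the cut can be converted to one for the graph before it in time $O(zm\log n)$.*

*Proof.* See Appendix 3. ■

### 2.6. The Complete Algorithm

Find any assignment. Then repeat the following steps, recording each cut and each pruning.

1. Make cuts until every component passes. If no vertices remain, stop.
2. Draw a random forest and form its guess $P^0$.
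3. Apply the repair procedure to $P^0$.
4. Apply Lemma 3 to the result $\lceil\log_2(2\Gamma n^2)\rceil$ times.
5. If the gap is zero, stop. Otherwise, prune.

We call one execution of steps 2–5 a *jump*.

On stopping, we hold a solution for the current graph. We undo the recorded operations in reverse order, using Lemmas 4 and 8, and obtain a solution for the starting graph. The answer is therefore correct for every outcome of the random choices.

## 3. RELATION TO OTHER ASSIGNMENT ALGORITHMS

### 3.1. Temperature Scaling and Auctions

Temperature scaling in Kosowsky and Yuille (1994) carries prices from each temperature to the next, as does $\varepsilon$-scaling in the auction algorithm (Bertsekas, 1990). Recent analyses of annealed Sinkhorn iterations bound the error attained under a prescribed schedule (Chizat, 2024; Lipinski & Buze, 2026). Our algorithm carries forward the surviving edges and guesses the prices anew.

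Step 4 is ordinary halving. We perform it with an integer solver, in the manner of Gabow and Tarjan (1989), and we make no new claim about the speed of the continuous descent equation. In our sweeps both persons and objects bid, as in the forward and reverse auction of Bertsekas, Castañon, and Tsaknakis (1993).

### 3.2. Strongly Polynomial Methods

The practice of discarding edges on the evidence of approximate prices is due to Tardos (1985); see also Goldberg and Tarjan (1989). Those analyses guarantee that one edge is settled after a number of scaling steps. Here a jump causes expected damage of order $k$, out of a total of order $nh\log^2n$.

Shortest paths with negative real lengths reduce to the assignment problem. For that special case, Fineman (2024) broke the $O(mn)$ bound, and Huang, Jin, and Quanrud (2025) and later authors improved on his result. We do not use those algorithms, and we claim no improvement for shortest paths.

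### 3.3. Starting From Predicted Prices

Predicted prices have been studied in theory (Dinitz et al., 2021) and produced by neural networks (Yavlovich et al., 2026). The closest result to Theorem 5 that we know is that of J. Chen et al. (2022). They solve the problem from prices with $k$ wrong entries, at the cost of a maximum matching and $O(k)$ shortest path computations on the whole graph. Theorem 5 confines the searches to $kn^{o(1)}$ vertices, and it tolerates small errors at all the other vertices. Both features are needed here.

### 3.4. Sources of the Graph Techniques

Our cuts use the ball growing argument of Awerbuch (1985). Removing small vertex separators to keep distances short under edge deletions follows Chechik et al. (2016). Random roots were used in that setting by Roditty and Zwick (2008). The lengths in eqn (9) adapt the perturbed leader method of Kalai and Vempala (2005). The reweighting in Lemma 4 is that of Johnson (1977).

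## 4. BOUNDS ON THE RUNNING TIME

We first count the jumps. The forest that the algorithm draws is as likely to give a small value of $\sigma$ as a fresh forest is. This symmetry turns the damage bound into a bound on their number.

THEOREM 9. *For all real benefits, the expected number of jumps is $O((nh/k)\log^2n)$.*

*Proof.* See Appendix 4. ■

THEOREM 10. *The expected running time of the algorithm is at most*

$$\left[\frac{nh}{k}\left(F+k^2\min\{k,d\}\right)+\frac{nm}{h}\right]n^{o(1)}. \tag{11}$$

*Proof.* See Appendix 4. ■

After splitting vertices of high degree, we may assume that $n=O(N)$ and $d=O(m/N)$. Theorem 1 then follows from eqn (6) by taking $k$ near $\max\{m^{1/3},N^{1/2}\}$ and $h$ near $\sqrt k$. The details are in Appendix 4.

A subcubic bound does not require modern flow algorithms. The methods of Hopcroft and Karp (1973) and Gabow and Tarjan (1989) give $F=O(m\sqrt n\log n)$. For a full matrix, eqn (11) with $k$ near $N^{5/6}$ and $h$ near $N^{1/6}$ then gives expected time $N^{17/6+o(1)}$.

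## 5. CONCLUSION

We have shown that a cooling schedule with random jumps solves the assignment problem exactly in expected time $N^{8/3+o(1)}$, with real arithmetic counted at unit cost. It saves a factor of at least $N^{1/4-o(1)}$ over $mN$ at every density. The margin $\Delta$, which fixes the final temperature of the invisible hand algorithm, does not enter the bound.

The result is asymptotic, and we have not implemented the algorithm. We do not know whether the randomness can be removed, or whether time $N^{2+o(1)}$ is possible for real benefits.

## APPENDIX 1

*Proof of Lemma 2.* The graph has an assignment, so $M$ has an augmenting path starting at $v$. Following it to its first vertex in $S$ shows that $\theta$ is finite.

The slack of $ia$ becomes $s_{ia}+c(i)-c(a)$. This is nonnegative by the triangle inequality, and it is zero on the shortest path to $a^*$.

A person other than $v$ can be entered only from that person's mate. Hence, for $ia\in M$ with $a\notin S$, we have $c(i)=c(a)$. For $ia\in M$ with $a\in S$, the person $i$ is unreachable and $c(i)=c(a)=\theta$. Thus all edges of $M$ stay tight, and the exchanged matching is tight too.

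Objects in $S$ and unreachable persons have $c=\theta$, so their prices do not move. The last assertion is immediate from step 4. ■

*Proof of Lemma 3.* Assume $g>0$. Let $Q$ be the power of two with $n\le Q<2n$, and put $\varepsilon=g/Q$. Compute

$$c_e=\min\{\lfloor s_e/\varepsilon\rfloor,\;Q+1\} \tag{A.1}$$

by binary search among the multiples of $\varepsilon$. Find an integer solution $(z,M')$ for the benefits $-c_e$, and set $P'=P+\varepsilon z$. Each product takes $O(\log n)$ additions. Then

$$s_e[P']\ge s_e[P]-\varepsilon c_e\ge0, \tag{A.2}$$

and the first inequality is an equality on $M'$.

Since $\sum_{e\in M'}c_e\le\sum_{e\in M}c_e\le Q$, no edge of $M'$ has $c_e=Q+1$. So each edge of $M'$ has new slack below $\varepsilon$, and the new gap is at most $n\varepsilon/2\le g/2$. ■

*Proof of Lemma 4.* Clearly $M\subseteq G''$. Contract the edges of $M$, and direct every other edge of $G'$ from its person to its object. An edge lies in an assignment of $G'$ exactly when its ends lie in one strongly connected component. This gives $G''$ in linear time.

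Every assignment of $G'$ has gap at most $ng$ with respect to $P$. By eqn (4), its benefit is within $ng$ of the optimum. This proves part 1.

For part 2, let $(P'',M^*)$ be a solution for $G''$. Number the strongly connected components so that arcs between them lead from higher to lower numbers. Let $\Lambda=\max_{e\in G'}|s_e[P'']|$. In component $j$, add $j\Lambda$ to $P''$ at the persons and subtract it at the objects. Slacks inside components are unchanged, and the other slacks in $G'$ rise by at least $\Lambda$. So $(P'',M^*)$ is now a solution for $G'$.

Form a digraph with an arc $i\to a$ of length $s_{ia}[P]$ for each edge of $G'$, and an arc $a\to i$ of length $-s_{ia}[P]$ for each edge of $M^*$. Replacing $P$ by $P''$ alters the lengths by differences of a vertex potential and makes them nonnegative. Hence there is no negative cycle. One run of Dijkstra's algorithm on the reweighted digraph therefore finds, for every $v$, the least length $\psi(v)$ of a path ending at $v$. The empty path is allowed.

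The negative arcs have total length $-g[P,M^*]$, which is at least $-g$ because $B[M^*]\ge B[M]$. Thus $-g\le\psi\le0$. Define

$$P_i^*=P_i+\psi(i),\qquad P_a^*=P_a-\psi(a). \tag{A.3}$$

The new slack of $ia$ is $s_{ia}[P]+\psi(i)-\psi(a)$. By the triangle inequality, it is nonnegative on $G'$ and zero on $M^*$. Outside $G'$ it is positive, since there $s_{ia}[P]>g$. So $(P^*,M^*)$ is a solution for $G$. ■

## APPENDIX 2

*Proof of Theorem 5.* Write $\hat s$ for slacks with respect to $\hat A$, and let $\xi=\max_e|\hat A_e-A_e|$ at the moment under discussion. There are at most $r$ rounds, because $q^r\ge4n>3k$.

*Invariants.* From step 2 on, $P$ is feasible and $M$ is tight for $\hat A$, by Lemma 2 and the definition of rematching.

During the sweeps of a round, $X$ contains every unmatched vertex and the mate of each of its matched vertices. This holds when the sweeps begin. A displacement path lies in $X$, except perhaps for its last vertex, which is then marked together with its former mate. So the property persists.

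By Lemma 2, a displacement changes prices only at vertices that were already marked. Hence $P=P^0$ outside $X$ until step 4.

The last rematching has $\ell=0$ and yields an assignment. Step 4 makes $P$ feasible for $A$ and leaves slack at most $2\xi$ on each edge of $M$. The returned gap is therefore at most $n\xi$.

*Running time.* A rematching takes a sort and a binary search with $O(\log n)$ maximum matching computations.

During the sweeps of a round there are at most $2\ell$ unmatched vertices. The round thus makes at most $2\ell R=O(rqk)$ displacements. Marking mates at most doubles $|X|$, and the rest of the round adds $O(rqk)$ vertices. At all times, therefore,

$$|X|=O(2^rrqk)=k\,n^{o(1)}. \tag{A.4}$$

At the start of each round, sort the edges $vw$ at every vertex $v$ by the key $P_w^0-\hat A_{vw}$. For unmarked $w$, the working slack is $P_v$ plus this key, and $\hat A$ is constant during the sweeps. The edge of least slack from $v$ to an unmarked vertex can thus be tracked by a pointer that only moves forward. We also maintain the adjacency lists of the subgraph induced by $X$. All this costs $O(m\log n)$ per round.

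A displacement stops as soon as it settles an unmarked vertex. It therefore needs only the edges inside $X$ and, for each vertex of $X$, one edge of least slack leaving $X$. Its cost is $O(|X|\min\{|X|,d\}\log n)$. Together with eqn (A.4), this gives eqn (8).

*The initial error.* Now let $\Omega$ be a set of at most $k$ vertices outside of which $|P_v^0-P_v^*|\le\eta$. Fix an optimal assignment $M^*$, which is tight for $P^*$.

Every edge with $s_e[P^0]<-2\eta$ meets $\Omega$. Suppose that such an edge avoided the set $X$ of step 1. The scan must then have stopped before reaching it, after selecting $k$ edges of no greater slack. This gives $k+1$ disjoint edges meeting $\Omega$, which is impossible. So $\xi\le2\eta$ when $\hat A$ is first defined.

All but at most $3k$ edges of $M^*$ avoid $\Omega\cup X$, and these have working slack at most $2\eta$. The first rematching therefore has $\tau\le2\eta$. After it,

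$$\xi\le4\eta. \tag{A.5}$$

*Where the vacancies land.* Condition on the state at the start of a round, and imagine making all $R$ sweeps. Let $U_t$ be the set of unmatched vertices after sweep $t$.

Every vertex that is unmatched at the start of a sweep becomes matched during it. A vertex can become unmatched during a sweep only at the moment when it is first marked. Thus every vertex of $U_t$ was marked during sweep $t$, and the sets $U_1,\dots,U_R$ are disjoint.

Each $v\in U_t$ had $P_v=P_v^0$ when it became unmatched. The later displacements of that sweep start elsewhere, so by Lemma 2 they leave its price alone.

By disjointness, at most $kq/\ell$ values of $t$ have $|U_t\cap\Omega|>\ell/q$. With probability at least $1-1/(2r)$, the chosen $t$ therefore satisfies

$$|U_t\cap\Omega|\le\lfloor\ell/q\rfloor. \tag{A.6}$$

With probability at least $1/2$, eqn (A.6) holds in every round. Assume from now on that it does.

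*Growth of the error.* Consider the state after the sweeps of a round. The symmetric difference of $M$ and $M^*$ contains disjoint augmenting paths, one for each unmatched person. Their ends lie in $U_t$. By eqn (A.6), at most $\lfloor\ell/q\rfloor$ of them have an end in $\Omega$.

Let $W$ be any of the others, with ends $i$ and $a$, and put $\delta=P-P^*$. Then $\delta_i,\delta_a\le\eta$. On each edge $uw$ we have $\hat s_{uw}[P]-\hat s_{uw}[P^*]=\delta_u+\delta_w$. Take the alternating sum along $W$ and use the tightness of $M$:

$$\sum_{e\in W\cap M^*}\hat s_e[P]=\delta_i+\delta_a+\sum_{e\in W\cap M^*}\hat s_e[P^*]-\sum_{e\in W\cap M}\hat s_e[P^*]. \tag{A.7}$$

We have $\hat s_e[P^*]\le\xi$ on $M^*$ and $\hat s_e[P^*]\ge-\xi$ everywhere. So the right side is at most $2\eta+(n-1)\xi$. The terms on the left are nonnegative, and hence each obeys this bound.

Augmenting along all such paths leaves at most $\lfloor\ell/q\rfloor$ persons unmatched. The rematching therefore has $\tau\le2\eta+(n-1)\xi$, and the new value of $\xi$ is at most $n\xi+2\eta$.

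By eqn (A.5) and induction, $\xi\le4(n+1)^j\eta$ after $j$ rounds. The returned gap is at most $4n(n+1)^r\eta\le\Gamma\eta$. ■

## APPENDIX 3

*Proof of Lemma 6.* Adding a constant at the persons of a component and subtracting it at the objects changes no slack. We may thus choose optimal prices $P^*$ that vanish at all roots.

Put $\delta=P^0-P^*$. On a forest edge $uw$ we have $\delta_u+\delta_w=-s_{uw}[P^*]$, so eqn (5) gives $|\delta_w|\le|\delta_u|+\rho_{uw}$. Hence $|\delta_v|\le n\sigma$ whenever all regrets on the path of $v$ are at most $\sigma$. This covers all but at most $k$ vertices. ■

*Proof of Theorem 7.* Fix distinct vertices $u$ and $v$. For a subgraph $H$, define

$$\phi(H)=\mathbb E\min\{\operatorname{dist}_H(u,v),\,hL\}, \tag{A.8}$$

where the distance uses the random lengths $\lambda$ and is infinite if $H$ has no $u$–$v$ path. The function $\phi$ takes values in $[0,hL]$ and cannot decrease when edges or vertices are deleted.

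Consider deleting one edge $e$ from $H$. Let $\alpha=\min\{\operatorname{dist}_{H-e}(u,v),hL\}$. Let $\gamma$ be the least length of a $u$–$v$ path through $e$, not counting $e$ itself, with $\gamma=\infty$ if there is none. Both are independent of $\lambda_e$, and the capped distance in $H$ is $\min\{\alpha,\gamma+\lambda_e\}$.

By eqn (9), every integer $j$ satisfies

$$\Pr[\lambda_e\le j]\le2\Pr[\lambda_e\le j-1]+2^{1-L}. \tag{A.9}$$

If $\gamma+\lambda_e\le\alpha-1$, the deletion raises the capped distance by at least one. Conditioning on the other lengths, we obtain

$$\Pr[\gamma+\lambda_e\le\alpha]\le2\left(\phi(H-e)-\phi(H)\right)+2^{1-L}. \tag{A.10}$$

Suppose that $u$ and $v$ lie in one component of $H_t$. Let $p_t(u,v)$ be the probability, given that $u$ is the root, that the path of $v$ uses an edge missing from $H_t'$.

Delete the missing edges one at a time in a fixed order. The path of $v$ is a shortest path, and its length is at most $hL$. It remains a shortest path until the first of its edges is deleted, and at that deletion the event in eqn (A.10) occurs. So $p_t(u,v)$ is at most the sum of the right sides of eqn (A.10) over these deletions.

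There are at most $n^2/4$ edges, and each is deleted at most once in the chain. Summing over all $t$ for which $u$ and $v$ are connected gives

$$\sum_tp_t(u,v)\le2hL+\frac{n^2}{4}\,2^{1-L}\le3hL. \tag{A.11}$$

Let $C_t(v)$ be the component of $v$ in $H_t$, and set $p_t(v,v)=0$. Then

$$D(H_t,H_t')=\sum_{v\in H_t}\frac1{|C_t(v)|}\sum_{u\in C_t(v)}p_t(u,v). \tag{A.12}$$

Fix $v$ and $j$, and consider the times at which $2^j\le|C_t(v)|<2^{j+1}$. Components only shrink, so fewer than $2^{j+1}$ different roots $u$ occur at these times. Each has weight at most $2^{-j}$. By eqn (A.11), their total contribution is at most $6hL$. There are $n$ choices of $v$ and at most $1+\log_2n$ choices of $j$, which proves eqn (10). ■

*Proof of Lemma 8.* The product of the $h/4$ ratios $|V_{j+1}|/|V_j|$ is at most $n$. The least of them is thus at most

$$n^{4/h}\le1+\frac{8\ln n}{h}, \tag{A.13}$$

where we used $h\ge4\ln n$. Counting mates, the cut removes at most $(16\ln n/h)|V_j|$ vertices. Charge this number equally to the vertices of $V_j$.

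Each charged vertex that survives now lies in a component contained in $V_j$, which has at most half the former size. So no vertex is charged more than $\log_2n$ times. This proves the first claim.

To undo the cut, restore its vertices as unmatched, with prices high enough for feasibility. Make $z/2$ displacements from unmatched persons, each with the unmatched objects as stop set. By Lemma 2, the result is a solution. Each displacement costs $O(m\log n)$. ■

## APPENDIX 4

*Proof of Theorem 9.* Give each jump a *score*. It is $k$ if the jump ends with gap zero, and otherwise it is the damage done by the pruning. Only the last jump can end with gap zero. By Theorem 7, the total score in every run is at most

$$k+6nhL(1+\log_2n). \tag{A.14}$$

It suffices to show that each jump has expected score at least $k/4$, conditional on the past. Fix the graph at the start of the jump. Let $\sigma$ belong to the forest drawn in step 2, and let $\sigma'$ belong to an independent random forest of the same graph.

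Condition on the first forest. Call the jump *successful* if the gap after step 4 is at most $\sigma/(2n)$. This is automatic when $\sigma=\infty$. Otherwise it has probability at least $1/2$, by Lemma 6, Theorem 5 with $\eta=n\sigma$, and Lemma 3. We claim that a successful jump scores at least

$$k\Pr[\sigma'\ge\sigma\mid\sigma]. \tag{A.15}$$

This is clear if its gap is zero. If not, then $\sigma>0$, and by Lemma 4 the pruning deletes every edge of regret at least $\sigma$. In a forest with $\sigma'\ge\sigma>0$, the minimality of $\sigma'$ implies that more than $k$ vertices have such an edge on their paths. This proves the claim.

Since $\sigma$ and $\sigma'$ are independent and identically distributed, $\Pr[\sigma'\ge\sigma]\ge1/2$. The expected score is therefore at least $k/4$.

Summing over $t$, we find that $(k/4)\sum_t\Pr[\text{jump }t\text{ occurs}]$ is at most the quantity in eqn (A.14). As $k\le n$ and $L=O(\log n)$, the theorem follows. ■

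*Proof of Theorem 10.* By Theorem 5 and Lemmas 3 and 4, eqn (8) bounds the expected cost of a jump, conditional on the past. This includes the later cost of undoing its pruning. Theorem 9 now gives the first term of eqn (11).

Testing all components and making one cut takes time $O(m)$. Each cut removes at least one vertex, because $V_j$ is a proper subset of a connected component. By Lemma 8, making and undoing all cuts costs $O((nm/h)\log^3n)$. There is also one test without a cut before each jump, which the first term absorbs. ■

*Proof of Theorem 1.* Note that $m\ge N$, and put $d_0=\lceil m/N\rceil$. Replace each vertex $v$ by $t=\lceil\deg(v)/d_0\rceil$ copies $v_1,\dots,v_t$, each receiving at most $d_0$ of its edges. On the opposite side add vertices $w_1,\dots,w_{t-1}$, and join $w_j$ to $v_j$ and $v_{j+1}$ by edges of benefit zero. The new graph has $n\le6N$ vertices, at most $m+4N$ edges, and maximum degree $d\le d_0+2$.

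In any assignment, the vertices $w_j$ take all the copies but one, and any copy can be the one left over. So assignments of the two graphs correspond and have equal benefits.

Given optimal prices for the new graph, set $P_v=\sum_jP_{v_j}+\sum_jP_{w_j}$. This is at least the price of any one copy, because the other copies can be paired with the vertices $w_j$ along edges of benefit zero. These prices are thus feasible for the original graph and have the same sum, so they are optimal.

Run the algorithm on the new graph with

$$k=\left\lceil\max\{m^{1/3},N^{1/2}\}\right\rceil,\qquad h=4\left\lceil\sqrt k+\ln n\right\rceil. \tag{A.16}$$

Either $k^3=O(m)$ or $k^2d=O(m)$. By eqns (6) and (11), the expected time is at most

$$\left(\frac{Nh}{k}+\frac Nh\right)mN^{o(1)}=\frac{mN^{1+o(1)}}{\sqrt k}=\min\{mN^{3/4},\;m^{5/6}N\}\,N^{o(1)}. \quad\blacksquare$$
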